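# Undecidability of Unification and Admissibility in Sentential Logics with Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theoremhood is decidable in Suszko's non-Fregean logic SCI and in its intuitionistic version ISCI. We show that admissibility of rules is not. In both logics, formulated with $\bot$, it is undecidable even whether a formula in one variable has a provable substitution instance. By a different argument we prove the same for Suszko's Boolean theory WB and for its intuitionistic counterpart. None of these four logics has a recursively enumerable basis of admissible rules. Together with known results on S4 and S5, this settles unification and admissibility for Suszko's chain SCI, WB, WT, WH: both problems are undecidable in the first two systems and decidable in the last two.

## 1 Introduction

In non-Fregean logic two sentences may have the same truth value and still describe different situations. Suszko expressed sameness of situations by a connective $\equiv$. Adding it to classical logic gives the Sentential Calculus with Identity, SCI [1], in which a formula is provably identical only to itself. Coarser criteria of identity give his theories WB, WT and WH [15, 16]. Adding the connective to intuitionistic logic gives ISCI [2, 9]. Tomczyk and Leszczyńska-Jasion [17] showed that ISCI, in the language $\bot,\supset,\equiv$, is decidable, by bounding the size of the formulas needed in a proof.

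A decision procedure for theorems tells us which rules are derivable. It does not tell us which rules are *admissible*, that is, which can be added to the calculus without producing new theorems. For intuitionistic logic the decidability of admissibility was Friedman's Problem 40 [5]. Rybakov solved it positively [14], and Iemhoff established a recursive basis of the admissible rules [8]. In classical logic every admissible rule is derivable.

We show that all of this fails once identity is added. Admissibility is undecidable in ISCI, in SCI and in every logic between them, so in the extension by identity of every consistent intermediate logic. One variable suffices. In particular, nothing like the bound of [17] holds for the formulas that must be substituted to obtain a theorem.

One might blame the syntactic character of identity in these logics. However, undecidability persists, with two variables, under any Boolean laws of identity that have the same variables on both sides. It also holds, with one variable, when identity obeys all Heyting laws or all Boolean laws.

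We know of no earlier results on the decidability of these problems for ISCI, SCI or WB. The closest work is of two kinds. Simultaneous rigid $E$-unification is undecidable [4], although it is decidable for one variable [3]. Unification is undecidable in K with the universal modality [18] and in K itself [11]. The modal results do not transfer directly, and the two of Suszko's theories that correspond to normal modal logics are on the decidable side. We indicate below which ideas come from each of these sources.

## 2 Sentential Calculi with Identity

### 2.1 Language and axioms

Formulas are built from variables and $\bot$ by $\supset,\wedge,\vee,\equiv$. We put $\neg\phi=\phi\supset\bot$ and $\top=\neg\bot$, and define $\leftrightarrow$ as usual. An *equation* is a formula $\alpha\equiv\beta$. When we speak of classical or intuitionistic *tautologies*, variables and equations count as atoms.

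The axioms of ISCI are the intuitionistic tautologies and the following schemes, where $\otimes\in\{\supset,\wedge,\vee,\equiv\}$:

$$\alpha\equiv\alpha,\qquad(\alpha\equiv\beta)\supset(\alpha\supset\beta),\qquad((\alpha\equiv\beta)\wedge(\gamma\equiv\delta))\supset((\alpha\otimes\gamma)\equiv(\beta\otimes\delta)).$$

The only rule is *modus ponens*. Taking classical tautologies instead gives SCI. We also consider the following extensions. The names WR and IWB are ours.

| System | Base | Additional axioms |
|---|---|---|
| WR | SCI | all instances of $\alpha\equiv\beta$, for classically equivalent $\equiv$-free $\alpha,\beta$ with the same variables |
| IWB | ISCI | $\alpha\equiv\beta$, whenever $\alpha\leftrightarrow\beta$ is an intuitionistic tautology |
| WB | SCI | $\alpha\equiv\beta$, whenever $\alpha\leftrightarrow\beta$ is a classical tautology |
| WT | SCI | $\alpha\equiv\beta$, whenever $\alpha\leftrightarrow\beta$ is a theorem of SCI |
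| WH | WT | $((\alpha\equiv\beta)\equiv\top)\vee((\alpha\equiv\beta)\equiv\bot)$ |

Both WR and IWB are contained in WB. The laws of WR, called *regular*, include commutativity, associativity, idempotence, distributivity, double negation and the De Morgan laws.

**Definition 1.** A *logic* is a set $L$ of formulas that contains ISCI and is closed under substitution and *modus ponens*. A *unifier* of $\phi$ in $L$ is a substitution that turns $\phi$ into a theorem of $L$. A rule $\phi_1,\dots,\phi_k/\psi$ is *admissible* in $L$ if every common unifier of its premises is a unifier of $\psi$.

There are no parameters: every variable may be substituted for.

**Fact 1.** *In ISCI identity is provably symmetric and transitive, and $(\alpha\equiv\beta)\supset(\chi(\alpha)\equiv\chi(\beta))$ is provable for every $\chi(p)$.*

*Proof.* From $\alpha\equiv\beta$ we get $(\alpha\equiv\alpha)\equiv(\beta\equiv\alpha)$, hence $\beta\equiv\alpha$. From $\beta\equiv\gamma$ we get $(\alpha\equiv\beta)\equiv(\alpha\equiv\gamma)$, hence transitivity. The last claim follows by induction on $\chi$. ∎

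### 2.2 Valuations

Kripke models with a single world will be enough.

**Definition 2.** Assign truth values to variables and equations, and extend the assignment by the classical tables. Write $\alpha\sim\beta$ if $\alpha\equiv\beta$ is true. The assignment is a *valuation* if $\sim$ is a congruence for all four binary connectives and congruent formulas have the same truth value. It is a *Heyting valuation* if it also makes the additional axioms of IWB true.

By Fact 1, the valuations are exactly the assignments that satisfy the three identity schemes. So every valuation satisfies SCI. If it satisfies the additional axioms of one of the systems above, it satisfies all theorems of that system.

We use Glivenko's theorem in the following form: if $\neg\phi$ follows classically from some premises, then it follows from them intuitionistically. Together with the completeness of classical logic, it gives

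**Fact 2.** *If $\phi$ is false under every Heyting valuation, then $\neg\phi$ is a theorem of IWB.*

## 3 Syntactic identity: runs as unifiers

### 3.1 Trees

Put

$$\langle\alpha,\beta\rangle=\bot\supset(\alpha\equiv\beta),\qquad\bot_0=\bot,\qquad\bot_{i+1}=(\bot_i\equiv\bot).$$

The formulas $\kappa_i=\langle\bot,\bot_i\rangle$, for $i\ge1$, are called *constants*. A *tree* is a constant or a formula $\langle S,T\rangle$ with $S,T$ trees. Trees are uniquely readable in this way, and they are tautologies. The only implications occurring in a tree are its subtrees.

Throughout this section $E$ is a finite set of equations between trees. We write $E\supset\phi$ for the iterated implication with the members of $E$ as antecedents. By $=_E$ we mean the least congruence on formulas that identifies the two sides of each member of $E$. Thus $\alpha=_E\beta$ iff $\beta$ is obtained from $\alpha$ by finitely many replacements of one side of such an equation by the other.

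Inside a tree, each replacement exchanges a subtree for a tree. This gives

**Fact 3.** *The $=_E$-class of a tree consists of trees. Suppose a map $h$ replaces constants by trees and gives the same value to the two sides of each member of $E$. Then $S=_ET$ implies $hS=hT$.*

**Lemma 1.** *(a) If $\alpha=_E\beta$, then ISCI proves $E\supset(\alpha\equiv\beta)$.*

*(b) If SCI proves $E\supset(\alpha\equiv\beta)$, then $\alpha=_E\beta$.*

*Proof.* Part (a) follows from Fact 1. For (b), make all variables false, and make $\gamma\equiv\delta$ true iff $\gamma=_E\delta$. Consider the relation "$\gamma=_E\delta$, and $\gamma,\delta$ have the same truth value". It is an equivalence relation compatible with $\supset,\wedge,\vee$. It is compatible with $\equiv$, because the truth value of an equation depends only on the $=_E$-classes of its sides. It relates the two sides of each member of $E$, because trees are true.

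Hence this relation coincides with $=_E$, and the assignment is a valuation. It satisfies $E$, so it satisfies $\alpha\equiv\beta$. ∎

### 3.2 Machines

A *machine* has finitely many states and instructions. A *configuration* is a triple $(q,m,n)$, where $q$ is a state and $m,n\in\mathbb N$. An *instruction* $t$ consists of two configurations $(q,m,n)$, $(q',m',n')$ and two sets $I_t,J_t$, each equal to $\mathbb N$ or $\{0\}$.

For $i\in I_t$ and $j\in J_t$, the *step* $(t,i,j)$ has source $(q,m+i,n+j)$ and target $(q',m'+i,n'+j)$. A *run* is a finite sequence of steps in which each target is the next source.

Increments, decrements and zero tests are instructions of this kind. By Minsky's theorem on two-counter machines [10], there is therefore a machine with distinct states $q_0,q_1$ for which

$$K=\{m:\text{there is a run from }(q_0,m,0)\text{ to }(q_1,0,0)\}$$

is $\Sigma^0_1$-complete. We may assume that no instruction enters $q_0$ or leaves $q_1$.

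The following coding applies effectively to any machine with a chosen initial and a different final configuration. Take pairwise distinct constants $s,o,c,d,e,f$, a constant $q$ for each state, and constants $t,l_t,r_t$ for each instruction. For a constant $z$ put $z^{(0)}=z$ and $z^{(i+1)}=\langle s,z^{(i)}\rangle$. We code

$$(q,m,n)\ \text{ by }\ \langle q,\langle o^{(m)},o^{(n)}\rangle\rangle,\qquad(t,i,j)\ \text{ by }\ \langle t,\langle l_t^{(i)},r_t^{(j)}\rangle\rangle.$$

Let $\mathit{In}$ and $\mathit{Out}$ be the codes of the initial and final configurations. Write $[T_1,\dots,T_k\mid z]$ for $\langle T_1,\langle\dots\langle T_k,z\rangle\dots\rangle\rangle$, where $k\ge0$. This tree is a *step list* if $z=e$ and all $T_i$ code steps. It is a *configuration list* if $z=f$ and all $T_i$ code configurations.

Let $E_0$ consist of the equations

- $\langle s,z\rangle\equiv z$, for $z=o$, for $z=l_t$ with $I_t=\mathbb N$, and for $z=r_t$ with $J_t=\mathbb N$;
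- $\langle\langle t,\langle l_t,r_t\rangle\rangle,e\rangle\equiv e$, for each instruction $t$;
- $\langle\langle q,\langle o,o\rangle\rangle,f\rangle\equiv f$, for each state $q$.

**Fact 4.** *The $=_{E_0}$-class of $e$ is the set of step lists. The class of $f$ is the set of configuration lists.*

*Proof.* Every list reduces to its terminator: first reduce all counters to zero, then delete the entries from the end. Conversely, a replacement in a list either changes an unrestricted counter by one, or appends or deletes a last entry with zero counters. So both sets of lists are closed under replacements. ∎

Define two maps $\sigma,\tau$ that replace constants by trees. For an instruction $t$ with configurations $(q,m,n)$ and $(q',m',n')$, their values are as follows. All other constants are left unchanged.

| | $t$ | $l_t$ | $r_t$ | $e$ |
|---|---|---|---|---|
| $\sigma$ | $q$ | $o^{(m)}$ | $o^{(n)}$ | $\langle\mathit{Out},f\rangle$ |
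| $\tau$ | $q'$ | $o^{(m')}$ | $o^{(n')}$ | $f$ |

Let $E_\sigma$ consist of the equations $z\equiv\sigma z$ for the constants $z$ moved by $\sigma$, and define $E_\tau$ likewise. Both maps fix all values in the table and all configuration lists.

Suppose the steps of a step list $X$ have sources coded by $S_1,\dots,S_k$ and targets coded by $T_1,\dots,T_k$. Then

$$\sigma X=[S_1,\dots,S_k,\mathit{Out}\mid f],\qquad\langle\mathit{In},\tau X\rangle=[\mathit{In},T_1,\dots,T_k\mid f].\tag{1}$$

Call $X$ *successful* if it lists a run from the initial to the final configuration. Comparing the entries in (1) gives

**Fact 5.** *A step list $X$ is successful iff $\sigma X=\langle\mathit{In},\tau X\rangle$.*

This is the *shifted pairing* technique from rigid $E$-unification, due to Plaisted [12] and developed by Gurevich and Veanes [6].

### 3.3 One variable

Shifted pairing uses two unknowns, $X$ and $Y=\tau X$. In rigid $E$-unification this cannot be avoided, since the one-variable problem is decidable [3]. In a non-Fregean logic, however, a variable can both stand as a side of an equation and be asserted. We use the first role to prescribe the shape of a formula containing $X$ and $Y$, and the second to compare them. Put

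$$E_1=E_\tau\cup\{c\equiv d\},\qquad E_2=E_\sigma\cup\{c\equiv\langle\mathit{In},d\rangle\},$$

$$\phi_0=E_0\supset\big(p\equiv((d\equiv f)\supset(e\equiv c))\big),\qquad\phi_1=E_1\supset p,\qquad\phi_2=E_2\supset p,$$

$$\Phi(p)=\neg(\phi_0\supset(\phi_1\supset\neg\phi_2)).$$

The formula $\Phi$ follows intuitionistically from $\phi_0,\phi_1,\phi_2$, and classically implies each of them. For a step list $X$ put

$$\theta_X=(d\equiv\tau X)\supset(X\equiv c).$$

**Lemma 2.** *Let $\mathsf{ISCI}\subseteq L\subseteq\mathsf{SCI}$ and let $\theta$ be any formula. Then $\Phi(\theta)\in L$ iff $\theta=\theta_X$ for a successful step list $X$.*

*Proof.* Let $X$ be successful. By Fact 4 and Lemma 1(a), ISCI proves $\phi_0(\theta_X)$. For $E=E_1\cup\{d\equiv\tau X\}$ we have

$$X=_E\tau X=_Ed=_Ec.$$

For $E=E_2\cup\{d\equiv\tau X\}$, Fact 5 gives

$$X=_E\sigma X=\langle\mathit{In},\tau X\rangle=_E\langle\mathit{In},d\rangle=_Ec.$$

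By Lemma 1(a), ISCI proves $\phi_1(\theta_X)$ and $\phi_2(\theta_X)$, and hence $\Phi(\theta_X)$.

Conversely, suppose SCI proves $\Phi(\theta)$, and so each $\phi_i(\theta)$. By Lemma 1(b),

$$\theta=_{E_0}((d\equiv f)\supset(e\equiv c)).$$

In a formula $(T_1\equiv T_2)\supset(T_3\equiv T_4)$ with the $T_i$ trees, every occurrence of a tree lies inside some $T_i$. No replacement from $E_0$ applies to $c$ or $d$. By Fact 4, therefore,

$$\theta=(d\equiv Y)\supset(X\equiv c)$$

for a configuration list $Y$ and a step list $X$.

Applied to $\phi_1(\theta)$, Lemma 1(b) gives $X=_Ec$ for $E=E_1\cup\{d\equiv Y\}$. Modify $\tau$ by sending both $c$ and $d$ to $Y$. The resulting map gives the same value to the two sides of each member of $E$. Fact 3 yields $\tau X=Y$.

In the same way, $\phi_2(\theta)$ gives $X=_Ec$ for $E=E_2\cup\{d\equiv Y\}$. Modify $\sigma$ by sending $d$ to $Y$ and $c$ to $\langle\mathit{In},Y\rangle$. Fact 3 yields $\sigma X=\langle\mathit{In},Y\rangle$. Thus $\theta=\theta_X$, and $X$ is successful by Fact 5. ∎

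Applying the lemma to the machine that defines $K$, we obtain

**Theorem 1.** *In every logic between ISCI and SCI, unifiability is $\Sigma^0_1$-hard, already for formulas in one variable and the connectives $\bot,\supset,\equiv$.*

The formulas $\theta_X$ use only these connectives, so the theorem also applies to the language of [17].

SCI is often formulated with a primitive negation and without $\bot$. In that case replace $\bot$ throughout by $\neg(p'\supset p')$, where $p'$ is a second variable. Any instance of this formula is a contradiction, and it is too short to contain a tree built from it. The proof then goes through with that instance in place of $\bot$, and gives undecidability for two variables.

### 3.4 Regular laws

In WR an equation no longer prescribes the shape of a formula, since a unifier may be a truth-functional combination of many lists. We show that a run can still be assembled from them. Let $\Phi'(x,y)$ be the conjunction of

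$$E_0\supset(x\equiv e),\qquad E_0\supset(y\equiv f),\qquad E_\tau\supset(x\equiv y),\qquad E_\sigma\supset(x\equiv\langle\mathit{In},y\rangle).$$

If $X$ is successful, then ISCI proves $\Phi'(X,\tau X)$, by Facts 4 and 5 and Lemma 1(a).

For the converse, assign to each formula $\alpha$ a finite set $\|\alpha\|$ of trees and positive integers. Variables and $\bot$ get the empty set, and $\supset,\wedge,\vee$ are read as union. The set $\|\alpha\equiv\beta\|$ consists of

- the trees $\langle S,T\rangle$, for trees $S\in\|\alpha\|$ and $T\in\|\beta\|$;
- the number $1$, if $\|\alpha\|=\|\beta\|=\emptyset$;
- the numbers $i+1$, for numbers $i\in\|\alpha\|$, if $\|\beta\|=\emptyset$;
- the constants $\kappa_i$, for numbers $i\in\|\beta\|$, if $\|\alpha\|=\emptyset$.

Then $\|\bot_i\|=\{i\}$ for $i\ge1$, and $\|T\|=\{T\}$ for every tree $T$. Write $\alpha\approx_E\beta$ if $\|\alpha\|$ and $\|\beta\|$ contain the same numbers and meet the same $=_E$-classes of trees. In that case one set is empty iff the other is, so the clauses above show that $\approx_E$ is a congruence.

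**Lemma 3.** *If WR proves $E\supset(\alpha\equiv\beta)$, then $\alpha\approx_E\beta$.*

*Proof.* Make all variables false. By recursion, make $\gamma\equiv\delta$ true iff $\gamma\approx_E\delta$ and $\gamma,\delta$ have the same truth value. The resulting relation $\sim$ is an equivalence relation compatible with $\supset,\wedge,\vee$. It is compatible with $\equiv$, since $\approx_E$ is a congruence and the truth of an equation depends only on the $\sim$-classes of its sides. So we have a valuation, and it satisfies $E$.

The two sides of an instance of a regular law have the same truth value. They also have the same set $\|\cdot\|$, namely the union of the sets of the substituted formulas. Hence the valuation satisfies WR, and so it satisfies $\alpha\equiv\beta$. ∎

**Theorem 2.** *In every logic between ISCI and WR, unifiability of formulas in two variables is $\Sigma^0_1$-hard.*

*Proof.* It remains to find a successful list when WR proves $\Phi'(\alpha,\beta)$. Apply Lemma 3 to the four conjuncts. By the first two and Fact 4, $\|\alpha\|$ is a nonempty set of step lists and $\|\beta\|$ is a nonempty set of configuration lists. By the third and Fact 3, $\tau X\in\|\beta\|$ for every $X\in\|\alpha\|$. By the fourth and Fact 3, for every $Y\in\|\beta\|$ there is $X'\in\|\alpha\|$ with $\sigma X'=\langle\mathit{In},Y\rangle$.

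Hence there are step lists $X_0,X_1,\dots$ with $\sigma X_{j+1}=\langle\mathit{In},\tau X_j\rangle$ for all $j$. By (1) they have a common length $k$, and $k\geq1$ because $\mathit{In}\ne\mathit{Out}$. Again by (1):

- the first step of $X_1$ starts in the initial configuration;
- for $1\le j<k$, the target of step $j$ of $X_j$ is the source of step $j+1$ of $X_{j+1}$;
- step $k$ of $X_k$ ends in the final configuration.

Taking step $j$ from $X_j$, for $j=1,\dots,k$, gives a successful list. ∎

## 4 Boolean identity: one instance for many

The valuations of Section 3 do not satisfy laws such as absorption, so WB needs another argument. We start from a word problem, in which a positive answer follows from finitely many instances of a scheme. We then replace these instances by a single one. This plan is borrowed from modal logic. Wolter and Zakharyaschev [18] define a substitution by cases with the help of the universal modality, and Pawlowski's note [11] passes from finitely many ground instances to one substitution in K.

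The difficulty in WB is that a true formula need not be identical to $\top$. A definition by cases therefore need not be identical to any of its cases. We shall construct a formula that either selects the right case or itself witnesses that the selection has failed.

### 4.1 Decided formulas

Put

$$\nu=(\bot\equiv\bot),\qquad N\phi=(\bot\equiv(\nu\wedge\phi)),\qquad D\phi=N\phi\vee N\neg\phi.$$

Fix a Heyting valuation. Formulas modulo $\sim$ then form a Heyting algebra. The formula $\nu$ is true, but it need not be the top element.

Call $\phi$ *null* if $\nu\wedge\phi\sim\bot$, that is, if $\nu\le\neg\phi$ in this algebra. Call $\phi$ *decided* if $\phi$ or $\neg\phi$ is null. Thus $N\phi$ is true iff $\phi$ is null, and $D\phi$ is true iff $\phi$ is decided.

**Fact 6.** *(a) Null formulas are false.*

*(b) If $\phi_1,\dots,\phi_k$ are null and $\psi\supset(\phi_1\vee\dots\vee\phi_k)$ is a classical tautology, then $\psi$ is null.*

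*(c) If $\phi$ is null, then $N\phi\sim\nu$ and $\neg N\phi$ is null.*

*Proof.* Part (a) holds because $\nu$ is true. For (b), Glivenko's theorem shows that $(\neg\phi_1\wedge\dots\wedge\neg\phi_k)\supset\neg\psi$ is an intuitionistic tautology, so $\nu\le\neg\psi$. For (c), congruence gives $N\phi\sim(\bot\equiv\bot)=\nu$. Hence $\nu\wedge\neg N\phi\sim\nu\wedge\neg\nu\sim\bot$. ∎

The key step is that two tests of decidedness can be merged into one. For formulas $\alpha,\beta$, write $\delta=D\alpha$ and put

$$\alpha\star\beta=(\delta\wedge\beta)\vee\big(\neg\delta\wedge N(\delta\wedge\beta)\wedge(N\delta\supset\alpha)\big).$$

**Lemma 4.** *Under every Heyting valuation, if $\alpha\star\beta$ is decided, then so are $\alpha$ and $\beta$.*

*Proof.* Let $\gamma=\alpha\star\beta$. Suppose first that $\alpha$ is not decided, so that $\delta$ is false. Using Fact 6, we show that neither $\gamma$ nor $\neg\gamma$ is null.

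*Case 1: $\delta\wedge\beta$ is not null.* Since $\delta\wedge\beta$ implies $\gamma$, the formula $\gamma$ is not null. Both $\delta$ and $N(\delta\wedge\beta)$ are false, so $\neg\gamma$ is true and hence not null.

*Case 2: $\delta\wedge\beta$ is null, but $\delta$ is not.* Now $N(\delta\wedge\beta)$ is true and $N\delta$ is false. So $\gamma$ is true and hence not null. Moreover, $\delta\supset((\delta\wedge\beta)\vee\neg\gamma)$ is a classical tautology. If $\neg\gamma$ were null, then $\delta$ would be null too.

*Case 3: $\delta\wedge\beta$ and $\delta$ are both null.* By Fact 6(c), the three formulas $\delta$, $\neg N\delta$ and $\neg N(\delta\wedge\beta)$ are null. Their negations together classically imply $\gamma\leftrightarrow\alpha$. By Fact 6(b), if $\gamma$ or $\neg\gamma$ were null, then $\alpha$ or $\neg\alpha$ would be null.

Now let $\gamma$ be decided. We have shown that $\alpha$ is then decided. So one of $\neg N\alpha$ and $\neg N\neg\alpha$ is null, and therefore $\neg\delta$ is null. Since $\delta$ implies $\gamma\leftrightarrow\beta$, Fact 6(b) shows that $\beta$ is decided. ∎

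### 4.2 Selecting an instance

Let $H$ be the variable-free formula $(\bot\equiv\nu)\equiv\neg\nu$.

**Lemma 5.** *For all formulas $A(p),\theta_1,\dots,\theta_m$, where $m\geq1$, there is a formula $\xi$ such that*

$$\big(H\wedge D\xi\wedge A(\neg\nu\wedge\xi)\big)\supset\bigwedge_{i=1}^mA(\neg\nu\wedge\theta_i)$$

*is true under every Heyting valuation.*

*Proof.* Write $A_i=A(\neg\nu\wedge\theta_i)$ and put

$$C_j=\neg A_j\wedge\bigwedge_{i<j}A_i\quad(j<m),\qquad C_m=\bigwedge_{i<m}A_i,$$

where an empty conjunction is $\top$. Let $\gamma=C_1\star(C_2\star(\dots\star C_m))$ and

$$\xi=(\nu\wedge\gamma)\vee\Big(\neg\nu\wedge\bigvee_{i=1}^m\big(N(\neg\neg C_i)\wedge\theta_i\big)\Big).$$

Take a Heyting valuation under which $H$, $D\xi$ and $A(\neg\nu\wedge\xi)$ are true. The formula $\nu\supset(\xi\leftrightarrow\gamma)$ is an intuitionistic tautology, so $\gamma$ is decided. By Lemma 4, every $C_i$ is decided.

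Exactly one of these formulas, say $C_j$, is true. It is not null, so $\neg C_j$ is null. This means that $\nu\wedge\neg\neg C_j\sim\nu$. Using $H$, we get

$$N(\neg\neg C_j)\sim(\bot\equiv\nu)\sim\neg\nu.$$

For $i\ne j$, the formula $\neg C_i$ is true and hence not null. So $C_i$ is null, $\neg\neg C_i$ is null, and $N(\neg\neg C_i)\sim\nu$.

Substituting these values in $\xi$ and using the Heyting laws, we obtain

$$\neg\nu\wedge\xi\sim\neg\nu\wedge\theta_j.$$

By congruence, $A_j$ is true. As $C_j$ is also true, we must have $j=m$. Then all of $A_1,\dots,A_m$ are true. ∎

### 4.3 Reduction and countermodel

There is a finitely presented monoid

$$M=\langle a,b\mid u_1=u_1',\dots,u_k=u_k'\rangle$$

whose word problem is $\Sigma^0_1$-complete. This is Post's theorem [13], with Hall's reduction to two generators [7]. Put

$$a(\phi)=\neg\nu\wedge(\top\equiv\phi),\qquad b(\phi)=\neg\nu\wedge(\nu\equiv\phi),\qquad\varepsilon=\neg\nu\wedge(\bot\equiv\top).$$

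For a word $w$, define $w(\phi)$ by composition. Thus $ab(\phi)=a(b(\phi))$, and the empty word leaves $\phi$ unchanged. For words $w,w'$ let

$$A(p)=\bigwedge_{l=1}^k\big(u_l(p)\equiv u_l'(p)\big),$$

$$\Psi_{w,w'}(p)=\neg\Big(H\wedge Dp\wedge A(\neg\nu\wedge p)\wedge\neg\big(w(\varepsilon)\equiv w'(\varepsilon)\big)\Big).$$

**Lemma 6.** *If $w=w'$ in $M$, then $\Psi_{w,w'}$ is unifiable in IWB.*

*Proof.* If $w$ and $w'$ are the same word, the formula is a theorem. Otherwise take a derivation $w=w_0,\dots,w_m=w'$. For each $i\geq1$ there are words $x_i,y_i$ and an index $l$ with

$$\{w_{i-1},w_i\}=\{x_iu_ly_i,\ x_iu_l'y_i\}.$$

Put $\theta_i=y_i(\varepsilon)$ and take $\xi$ from Lemma 5.

Consider a Heyting valuation that satisfies $H$, $D\xi$ and $A(\neg\nu\wedge\xi)$. Each $\theta_i$ has $\neg\nu$ as a conjunct, so $\neg\nu\wedge\theta_i\sim\theta_i$. By Lemma 5, every $A(\theta_i)$ is true. Congruence gives $w_{i-1}(\varepsilon)\sim w_i(\varepsilon)$ for each $i$, and so $w(\varepsilon)\sim w'(\varepsilon)$.

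Thus the conjunction negated in $\Psi_{w,w'}(\xi)$ is false under every Heyting valuation. By Fact 2, IWB proves $\Psi_{w,w'}(\xi)$. ∎

**Lemma 7.** *If $w\ne w'$ in $M$, then $\Psi_{w,w'}$ is not unifiable in WB.*

*Proof.* Let $W=M\cup\{*\}$, where $*$ is a new point. We assign a set $|\phi|\subseteq W$ to each formula. Variables and $\bot$ get $\emptyset$, and $\supset,\wedge,\vee$ are the Boolean operations. For equations, let $*\in|\alpha\equiv\beta|$ iff $|\alpha|=|\beta|$, and put

$$|\alpha\equiv\beta|\cap M=\begin{cases}a\cdot(|\beta|\cap M)&\text{if }|\alpha|=W,\\ b\cdot(|\beta|\cap M)&\text{if }|\alpha|=\{*\},\\ M&\text{if }|\alpha|=\emptyset\text{ and }|\beta|=\{*\},\\ \{1\}&\text{if }|\alpha|=\emptyset\text{ and }|\beta|=W,\\ \emptyset&\text{otherwise.}\end{cases}$$

Call $\phi$ true if $*\in|\phi|$. Then $\alpha\sim\beta$ iff $|\alpha|=|\beta|$, so this is a valuation that satisfies WB.

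We have $|\nu|=\{*\}$ and $|\bot\equiv\nu|=M=|\neg\nu|$, so $H$ is true. Let $\xi$ be any formula. One of $|\xi|$ and $|\neg\xi|$ omits $*$, so $D\xi$ is true.

If $|\phi|\subseteq M$, then $|u(\phi)|=u\cdot|\phi|$ for every word $u$. Hence $A(\neg\nu\wedge\xi)$ is true. Finally $|\varepsilon|=\{1\}$, so $|w(\varepsilon)|$ and $|w'(\varepsilon)|$ are different singletons. Therefore $\Psi_{w,w'}(\xi)$ is false, and it is not a theorem of WB. ∎

The two lemmas yield

**Theorem 3.** *In every logic between IWB and WB, unifiability of formulas in one variable is $\Sigma^0_1$-hard.*

## 5 Admissibility, bases, decidability

A *basis* for $L$ is a set of admissible rules whose instances, together with the theorems of $L$ and *modus ponens*, derive all admissible rules.

**Corollary 1.** *Let $L$ be a logic between ISCI and WR, or between IWB and WB.*

1. *Admissibility in $L$ is $\Pi^0_1$-hard.*
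2. *If $L$ is recursively enumerable, then unifiability is $\Sigma^0_1$-complete and $L$ has no recursively enumerable basis.*
3. *If $L$ is decidable, then admissibility is $\Pi^0_1$-complete.*

*Proof.* Since $L$ is consistent, the rule $\phi/\bot$ is admissible iff $\phi$ is not unifiable. So the first claim follows from Theorems 2 and 3. For the second, unifiers and their proofs can be enumerated. A recursively enumerable basis would make admissibility recursively enumerable, contradicting the first claim. For the third, one can enumerate the substitutions that refute a rule. ∎

The rules just used are admissible only when they can never be applied. For the basic logics, undecidability does not depend on such rules.

**Corollary 2.** *Let $L$ be a logic between ISCI and SCI. Admissibility in $L$ is $\Pi^0_1$-hard already for one-variable rules with a single, unifiable premise. Moreover, no computable function of the size of a unifiable one-variable formula bounds the size of its smallest unifier.*

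*Proof.* Given $m$, extend the machine for $K$ by an instruction $t$ from $(q_0,m,0)$ to $(q_1,0,0)$ with $I_t=J_t=\{0\}$. Its single step forms a successful list $Z$. No instruction enters $q_0$ or leaves $q_1$, so another successful list exists iff $m\in K$.

By Lemma 1 with $E=\emptyset$, the equation $\theta_X\equiv\theta_Z$ belongs to $L$ iff $X=Z$. By Lemma 2, the rule

$$\Phi(p)\ /\ p\equiv\theta_Z$$

has a unifiable premise and is admissible iff $m\notin K$.

For the second claim, use the original machine. By Lemma 2, a computable bound would allow us to decide $K$ by inspecting finitely many step lists. ∎

We can now treat Suszko's whole chain.

**Theorem 4.** *Unifiability and admissibility are undecidable in SCI and WB, already for one variable in the language with $\bot$. Both problems are decidable in WT and WH.*

*Proof.* The first claim follows from Theorems 1 and 3, using rules $\phi/\bot$.

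The second is a consequence of known results. Reading $\alpha\equiv\beta$ as $\Box(\alpha\leftrightarrow\beta)$, and $\Box\alpha$ as $\alpha\equiv\top$, makes WT and WH definitionally equivalent to S4 and S5, respectively [15]. The translations commute with substitution, so they preserve and reflect admissibility. Admissibility is decidable in S4 and S5 [14], and unifiability of $\phi$ is non-admissibility of $\phi/\bot$. ∎

## 6 Final remarks

The proof search of [17] cannot be extended from the theorems of ISCI to its admissible rules. No effective calculus derives exactly those rules, and the same holds for SCI, IWB and WB. For a decidable logic the restriction to one variable is optimal, since without variables both problems reduce to theoremhood.

Our two methods do not cover every logic between ISCI and WB. The first needs all added laws of identity to follow from regular ones, and the second needs the Heyting laws. We leave open whether some logic in the remaining part of this interval has decidable admissibility.

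## References

1. S. L. Bloom, R. Suszko. Investigations into the sentential calculus with identity. *Notre Dame Journal of Formal Logic* 13 (1972), 289–308.
2. S. Chlebowski, D. Leszczyńska-Jasion. An investigation into intuitionistic logic with identity. *Bulletin of the Section of Logic* 48 (2019), 259–283.
3. A. Degtyarev, Y. Gurevich, P. Narendran, M. Veanes, A. Voronkov. Decidability and complexity of simultaneous rigid E-unification with one variable and related results. *Theoretical Computer Science* 243 (2000), 167–184.
4. A. Degtyarev, A. Voronkov. The undecidability of simultaneous rigid E-unification. *Theoretical Computer Science* 166 (1996), 291–300.
5. H. Friedman. One hundred and two problems in mathematical logic. *Journal of Symbolic Logic* 40 (1975), 113–129.
6. Y. Gurevich, M. Veanes. Logic with equality: partisan corroboration and shifted pairing. *Information and Computation* 152 (1999), 205–235.
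7. M. Hall. The word problem for semigroups with two generators. *Journal of Symbolic Logic* 14 (1949), 115–118.
8. R. Iemhoff. On the admissible rules of intuitionistic propositional logic. *Journal of Symbolic Logic* 66 (2001), 281–294.
9. P. Łukowski. Intuitionistic sentential calculus with identity. *Bulletin of the Section of Logic* 19 (1990), 92–99.
10. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
11. P. Pawlowski. Unification for modal logic K is undecidable. A short note. arXiv:2612.01898, 2026.
12. D. A. Plaisted. Special cases and substitutes for rigid E-unification. Report MPI-I-95-2-010, Max-Planck-Institut für Informatik, 1995.
13. E. L. Post. Recursive unsolvability of a problem of Thue. *Journal of Symbolic Logic* 12 (1947), 1–11.
14. V. V. Rybakov. *Admissibility of Logical Inference Rules*. Elsevier, 1997.
15. R. Suszko. Identity connective and modality. *Studia Logica* 27 (1971), 7–39.
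16. R. Suszko. Abolition of the Fregean axiom. In *Logic Colloquium*, Lecture Notes in Mathematics 453, Springer, 1975, 169–239.
17. A. Tomczyk, D. Leszczyńska-Jasion. Decidability of intuitionistic sentential logic with identity via sequent calculus. arXiv:2204.06728, 2022.
18. F. Wolter, M. Zakharyaschev. Undecidability of the unification and admissibility problems for modal and description logics. *ACM Transactions on Computational Logic* 9(4), 2008.
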